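# Convex Regularization and Stable Conjugate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stable conjugate duality for a convex problem on a Banach space $X$ survives the addition of a continuous convex function $h:X\to\mathbb R$ to the objective. We ask which functions $h$ can *create* it. We show that $h$ never does so if and only if $\operatorname{dom}h^*$ is finite-dimensional and every finite list of linear criteria has a lexicographic maximum on it. In particular, unless $h$ is a function of finitely many continuous linear functionals, it turns some unstable problem with one scalar parameter into a stable one. At the other extreme, $h$ stabilizes every problem satisfying the subdifferential formula if and only if $X$ is reflexive and $\operatorname{dom}h^*$ is norm open. When $X$ is finite-dimensional, we determine exactly when one function stabilizes all the problems that another does. As applications, we show that the epigraph closure condition with a polyhedral function depends on that function only through its domain, and we characterize finite-dimensional weak* compact convex sets by the extreme points of Minkowski sums.

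**Keywords:** conjugate duality, regularization, cancellation law, polyhedral functions, reflexivity.

**AMS Subject Classification:** 90C25, 49N15, 46B10, 52A07.

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces with duals $X'$ and $Y'$. By a *representation function* we mean a proper lower semi-continuous convex function $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ for which $F:=\phi(\cdot,0)$ is proper. We call $\phi$ *stable* if
$$\inf_{x\in X}\{\phi(x,0)+x^*(x)\}=\max_{v\in Y'}\{-\phi^*(-x^*,v)\}\tag{1.1}$$
for all $x^*\in X'$. Stability implies the *subdifferential formula*
$$\partial F(x)=\{u\in X'\mid (u,v)\in\partial\phi(x,0)\text{ for some }v\in Y'\},\quad\forall x\in X.\tag{1.2}$$
For $\phi(x,y)=f(x)+g(x+y)$ this is the usual sum formula.

Burachik, Jeyakumar and Wu [5] characterized stability by an epigraph closure condition. They showed that for two sublinear functions it is equivalent to the sum formula, and they gave a sufficient condition when one function is polyhedral. Related characterizations of strong duality and of zero duality gap can be found in [2, 3, 4, 6].

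Stability is unaffected by adding a linear term to the objective, so it is natural to try a convex one. Call a continuous convex function $h:X\to\mathbb R$ a *regularizer*, and put $\phi_h(x,y):=\phi(x,y)+h(x)$. If $\phi$ is stable then so is $\phi_h$, by the Moreau–Rockafellar theorem. We have not found the reverse implication studied. We say that $h$ is

- *neutral* if, for every $Y$ and $\phi$, stability of $\phi_h$ implies stability of $\phi$;
- *stabilizing* if $\phi_h$ is stable for every $Y$ and every $\phi$ satisfying (1.2).

The aim of this paper is to characterize both classes in an arbitrary Banach space (Theorems 4.1 and 5.1), and to compare any two regularizers on a finite-dimensional space (Theorem 6.1). In each case the answer depends on $h$ only through $\operatorname{dom}h^*$. For example, on Euclidean space $\sqrt{1+\|x\|^2}$ is neutral, whereas $\|x\|-\log(1+\|x\|)$ is stabilizing. On an infinite-dimensional Hilbert space the first function is neither.

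Neutrality is a cancellation property of $\operatorname{Epi}h^*$. Rådström's cancellation law [16] and its extensions to unbounded sets [8] concern closed convex sets, while here closedness is the desired conclusion. Cancellation without closedness is studied in [9], and we claim no novelty for the finite-dimensional law in Lemma 2.2. Our main work goes in the opposite direction: cancellation fails for *every* regularizer with infinite-dimensional $\operatorname{dom}h^*$. For this we construct, on a prescribed convex set, an ordering with no maximal point (Theorem 3.1). The complementary problem, of finding the orderings for which all compact sets have maximal points, was treated in [18].

## 2 Preliminaries: Epigraphs and Lexicographic Orders

Closures in dual spaces are weak* closures. We give $X'\times\mathbb R$ the norm $\|u\|+|r|$ and write $\nu:=(0,1)$. For a representation function $\phi$ and a regularizer $h$, let
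$$S_\phi:=\{(u,r)\mid\phi^*(u,v)\le r\text{ for some }v\in Y'\},\qquad E_h:=\operatorname{Epi}h^*,\qquad D_h:=\operatorname{dom}h^*.$$
The set $S_\phi$ is convex and $S_\phi+\mathbb R_+\nu=S_\phi$. By [5, Theorem 3.1] and its proof, $\operatorname{cl}S_\phi=\operatorname{Epi}F^*$, and $\phi$ is stable if and only if $S_\phi$ is weak* closed. More precisely, (1.1) holds at $x^*=-u$ if and only if $F^*(u)=+\infty$ or $(u,F^*(u))\in S_\phi$. By the Fenchel–Young equality, (1.2) means that
$$(u,F^*(u))\in S_\phi\quad\text{whenever }u\in\partial F(x)\text{ for some }x\in X.\tag{2.1}$$
For standard facts of convex analysis we refer to [19].

**Lemma 2.1** *We have $S_{\phi_h}=S_\phi+E_h$, and $\phi_h$ is stable if and only if*
$$S_\phi+E_h=\operatorname{cl}S_\phi+E_h.\tag{2.2}$$
*In that case $\phi_{th}$ is stable for every $t>0$.*

**Proof.** Since $h$ is continuous, the Moreau–Rockafellar theorem gives $S_{\phi_h}=S_\phi+E_h$ and $\operatorname{Epi}(F+h)^*=\operatorname{Epi}F^*+E_h$. This proves the criterion. Applying (2.2) $n$ times and using convexity, we get $nS_\phi+E_h=n\operatorname{cl}S_\phi+E_h$. For $n>1/t$, divide by $n$ and add $(t-1/n)E_h$. The result is (2.2) with $tE_h=E_{th}$ in place of $E_h$. □

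A vector in $\mathbb R^d$ is *lexicographically positive* if it has a nonzero coordinate and the first such coordinate is positive. Part (a) of the next lemma is the lexicographic separation theorem (see [13]).

**Lemma 2.2** *Let $W$ be a finite-dimensional space.*

*(a) If $T\subset W$ is convex and $0\notin T$, there is a basis $\ell_1,\dots,\ell_d$ of $W'$ such that $(\ell_1(t),\dots,\ell_d(t))$ is lexicographically positive for all $t\in T$.*

*(b) If $S\subset W$ is convex, $Q\subset W$ is nonempty and compact, and $s+Q\subset S+Q$, then $s\in S$.*

**Proof.** For (a), choose $\ell_1\ne0$ nonnegative on $T$ and apply induction to $T\cap\ker\ell_1$. For (b), suppose that $s\notin S$ and apply (a) to $T=S-s$. The lexicographic minimum $q$ of $Q$ does not lie in $T+Q$, a contradiction. □

Let $\Lambda(h)$ be the set of finite sequences $\mathbf z=(z_1,\dots,z_m)$ in $X$ for which $u\mapsto(u(z_1),\dots,u(z_m))$ attains a lexicographic maximum on $D_h$. The empty sequence is included. For $x\in X$ put
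$$\ell_{\mathbf z,x}(u,r):=(-u(z_1),\dots,-u(z_m),\,r-u(x)).$$

**Lemma 2.3** *If $\mathbf z\in\Lambda(h)$ and $x\in X$, the lexicographic minimizers of $\ell_{\mathbf z,x}$ on $E_h$ form a nonempty weak\* compact set.*

**Proof.** Minimizing the first $m$ coordinates leaves the nonempty intersection of $E_h$ with a weak* closed affine subspace. As $h$ is bounded above near $x$, there are $\delta,M>0$ with $h^*(u)-u(x)\ge\delta\|u\|-M$ for all $u$. Hence the last coordinate has weak* compact sublevel sets in $E_h$. □

## 3 Overtaking Sequences and Unstable Problems

We call $(x_n)\subset X$ an *overtaking sequence* for $D\subset X'$ if for every $u\in D$ there is $u'\in D$ with
$$\liminf_{n}\,(u'-u)(x_n)>0.$$
Case 3 of the following proof adapts Pryce's proof [15] of James's theorem [11].

**Theorem 3.1 (Existence of Overtaking Sequences)** *Let $D\subset X'$ be the union of an increasing sequence of nonempty weak\* compact convex sets $D_j$. If $D$ spans an infinite-dimensional space, then $D$ has an overtaking sequence.*

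**Proof.** Write $|x|_B:=\sup_{u\in B}|u(x)|$. If $|x|_D=+\infty$ for some $x$, one of the constant sequences $\pm x$ will do. So assume that $|\cdot|_D$ is finite.

*Case 1: for every $j$ and $c>0$ there is $x$ with $|x|_{D_j}<c|x|_D$.* By scaling, we can choose inductively $z_j\in X$ and $u_j\in D$ such that
$$|u(z_j)|\le2^{-j}\quad\text{for }u\in D_j\cup\{u_1,\dots,u_{j-1}\},\qquad u_j(z_j)\ge j+|z_1+\dots+z_{j-1}|_D.$$
Let $x_n:=z_1+\dots+z_n$. Then $\lim_nu(x_n)$ exists and is finite for all $u\in D$, and it is at least $j-1$ for $u=u_j$. Hence $(x_n)$ is overtaking.

In the remaining cases there are $Q=D_j$ and $c>0$ with $|\cdot|_Q\ge c|\cdot|_D$. Regard the elements of $X$ as functions on $D$. They form an infinite-dimensional subspace $V_0$ of $\ell_\infty(D)$, whose closure we denote by $V$. For the rest of the proof, $\|\cdot\|$ is the supremum norm.

*Case 2: $V$ is reflexive.* Mazur's construction gives a normalized basic sequence $(b_n)$ in $V_0$, and it is shrinking by reflexivity (see [1]). There is $\kappa>0$ such that $|t_n|\le\kappa\|\sum_it_iy_i\|$ for every normalized block sequence $(y_i)$ of $(b_n)$ and all finitely supported $(t_i)$. Put $\sigma(y):=\max_Qy$.

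We claim that there are $\gamma>0$ and a normalized block sequence $(y_n)$ with
$$\sigma(y)\ge\gamma\|y\|\quad\text{for all finite sums }y=\textstyle\sum t_ny_n,\ t_n\ge0.\tag{3.1}$$
If such an inequality holds on the whole span of a tail of $(b_n)$, take that tail. Otherwise choose successive normalized blocks with $\sigma(-y_n)\le2^{-n-1}c/\kappa$. Every $y$ as in (3.1) then satisfies $\sigma(-y)\le\frac c2\|y\|$. Since $\max\{\sigma(y),\sigma(-y)\}\ge c\|y\|$, the claim holds with $\gamma=c$.

Fix $u\in D$. By the shrinking property there is $N$ such that $|y(u)|\le\frac\gamma2\|y\|$ on the span of $\{y_n\mid n\ge N\}$. Let $\alpha_n:=y_n(u)+2^{-n-1}\gamma/\kappa$. For $M\ge N$ and $t_N,\dots,t_M\ge0$, (3.1) gives
$$\sigma\Big(\sum_{n=N}^Mt_ny_n\Big)\ge\sum_{n=N}^Mt_n\alpha_n.$$
By separation in $\mathbb R^{M-N+1}$, some $q\in Q$ satisfies $y_n(q)\ge\alpha_n$ for $N\le n\le M$. By compactness, some $u'\in Q$ satisfies these inequalities for all $n\ge N$. Thus $(2^ny_n)$ is overtaking.

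*Case 3: $V$ is not reflexive.* Grothendieck's criterion [7] states that a bounded subset of $\ell_\infty(D)$ is relatively weakly compact if its sequences interchange iterated limits with sequences in $D$ whenever both limits exist. The unit ball of $V_0$ is not relatively weakly compact. After changing signs and dropping finitely many terms, we obtain $z_n$ in this ball, $u_i\in D$ and $\alpha>0$ with
$$\lim_iz_n(u_i)\ge2\alpha+\lim_i\lim_kz_k(u_i)\quad\text{for all }n.\tag{3.2}$$
Let $p(y):=\sup_Dy$ and let $V_1$ be the closed span of $(z_n)$. Passing to a subsequence, we may assume that
$$p(y-\liminf_nz_n)=p(y-\limsup_nz_n)\quad\text{for all }y\in V_1,\tag{3.3}$$
where the limits are pointwise. To see this, enumerate the pairs $(y,\eta)$ with $y$ in a countable dense subset of $V_1$ and $\eta>0$ rational. At each step choose a point where $y-\liminf z_n$, computed along the current subsequence, is within $\eta$ of its supremum. Then pass to a subsequence converging to the lower limit at that point. The diagonal subsequence satisfies (3.3).

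Let $\bar z:=\limsup_nz_n$ and $A_k:=\operatorname{conv}\{z_n\mid n\ge k\}-\bar z$. By (3.2), $p\ge2\alpha$ on $A_1$. Fix $\beta_k>0$ with $\sum\beta_k=1$ such that $\rho_k:=\sum_{j>k}\beta_j$ satisfies $\rho_k/\beta_k\to0$. We choose $a_k\in A_k$ so that the sums $s_k:=\sum_{j\le k}\beta_ja_j$, with $s_0=0$, satisfy
$$I_k:=\inf_{a\in A_k}p(s_{k-1}+\beta_ka)>p(s_{k-1})+\alpha\beta_k.\tag{3.4}$$
This holds for $k=1$. Suppose that it holds for $k$, and put $\theta:=\beta_{k+1}/\beta_k$. For $a\in A_k$ and $a'\in A_{k+1}$ we have $(a+\theta a')/(1+\theta)\in A_k$. Sublinearity of $p$ therefore gives
$$p(s_{k-1}+\beta_ka+\beta_{k+1}a')\ge I_k+\theta\,(I_k-p(s_{k-1})).$$
The last term exceeds $\alpha\beta_{k+1}$. So (3.4) holds for $k+1$ if $a_k$ is chosen with $p(s_k)$ close enough to $I_k$.

Write $a_k=y_k-\bar z$, and put $y:=\sum\beta_ky_k\in V_1$ and $\underline y:=\liminf_ky_k$. Then $\liminf z_n\le\underline y\le\limsup y_k\le\bar z$. Let $s_k':=\sum_{j\le k}\beta_j(y_j-\underline y)$ and $s':=y-\underline y$. By (3.3) and positive homogeneity, $p(s_k')=p(s_k)$ and $p(s')=p(y-\bar z)$. Also $\|s'-s_k'\|\le2\rho_k$.

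If $s'(u)=p(s')$ for some $u\in D$, then (3.4) gives
$$s_k'(u)\ge p(s_k')-4\rho_k>s_{k-1}'(u)+\alpha\beta_k-4\rho_k.$$
Thus $y_k(u)-\underline y(u)>\alpha-4\rho_k/\beta_k$ for all $k$, which contradicts the definition of $\underline y$.

Hence for each $u\in D$ there is $u'\in D$ with $s'(u)<(y-\bar z)(u')$. The functions $x_k:=\sum_{j\le k}\beta_jy_j-y_k$ belong to $V_0$, and
$$\limsup_kx_k(u)=s'(u)<(y-\bar z)(u')\le\liminf_kx_k(u').$$
So $(x_k)$ is overtaking. □

We next construct problems for which duality fails at a single linear perturbation.

**Lemma 3.1** *Let $K_1\subset K_2\subset\cdots$ be nonempty weak\* compact convex subsets of a dual Banach space, none containing $0$. Put $R_j:=\sup_{k\in K_j}\|k\|$. There are $\varepsilon_j\in(0,1]$ with $\sum\varepsilon_jR_j<\infty$ such that $\sum\lambda_j\varepsilon_jk_j\neq0$ whenever $k_j\in K_j$ and $(\lambda_j)$ is bounded, nonnegative and not identically zero.*

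**Proof.** Let $d_j:=\operatorname{dist}(0,K_j)>0$. Choose $\varepsilon_j$ decreasing so fast that $\sum_{j>m}\varepsilon_jR_j<\frac12\varepsilon_md_m$ for all $m$. Given $(\lambda_j)$, take $m$ with $\lambda_m\ge\frac12\sup_j\lambda_j$. The sum of the first $m$ terms is a multiple of a point of $K_m$ by a factor of at least $\lambda_m\varepsilon_m$. Its norm is therefore at least $\lambda_m\varepsilon_md_m$. The sum of the remaining terms has strictly smaller norm. □

The device of projecting a closed convex set along one extra coordinate, used below, is classical (see [12]).

**Proposition 3.1** *Let $K_j\subset X'\times\mathbb R$ and $\varepsilon_j$ be as in Lemma 3.1, with $\nu\in K_1$. There is a representation function $\phi$ with $Y=\mathbb R$ such that:*

*(a) $0\notin S_\phi$ and $\operatorname{cl}S_\phi=S_\phi\cup\{0\}$. In particular, $F^*(0)=0$, and (1.1) fails for $x^*=0$ and for no other $x^*$.*

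*(b) $\varepsilon_jK_j\subset S_\phi$ for all $j$. Every point of $S_\phi$ is a norm convergent sum $\sum\mu_jk_j$ with $k_j\in K_j$ and $\mu_j\ge0$ not all zero.*

*(c) For every regularizer $h$, $\phi_h$ is stable if and only if $E_h\subset S_\phi+E_h$.*

**Proof.** The set
$$\widehat C:=\Big\{\Big(\sum\lambda_j\varepsilon_jk_j,\ \sum2^{-j}\lambda_j\Big)\ \Big|\ \lambda_j\in[0,1],\ k_j\in K_j\Big\}\subset(X'\times\mathbb R)\times\mathbb R$$
is convex. It is weak* compact, being a continuous image of $\prod_j([0,1]\times K_j)$. Hence
$$G:=\{(u,v,r)\mid v\ge0,\ v\tau\ge1\text{ and }r\ge r'\text{ for some }((u,r'),\tau)\in\widehat C\}$$
is the epigraph of a proper weak* lower semi-continuous convex function on $X'\times\mathbb R$. Define
$$\phi(x,y):=\sup\{u(x)+vy-r\mid(u,v,r)\in G\}.$$
Then $\operatorname{Epi}\phi^*=G$, and $\phi(\cdot,0)$ is finite everywhere.

Let $C$ be the projection of $\widehat C$ on $X'\times\mathbb R$. By Lemma 3.1, a point $(c,\tau)\in\widehat C$ has $\tau>0$ if and only if $c\ne0$. So $S_\phi=(C\setminus\{0\})+\mathbb R_+\nu$. Since $\nu\in K_1$, a nonnegative multiple of $\nu$ can be absorbed in the first term of the series by enlarging $\lambda_1$ and changing $k_1$. This gives (b) and, by Lemma 3.1, $0\notin S_\phi$.

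Moreover, $r\nu\in S_\phi$ for all $r>0$. Thus $0\in\operatorname{cl}S_\phi$, and $S_\phi\cup\{0\}$ is the weak* closed set $C+\mathbb R_+\nu$. This proves (a), and (c) follows from Lemma 2.1. □

## 4 Neutral Regularizers

We can now characterize the regularizers that never create stability.

**Theorem 4.1 (Neutral Regularizers)** *For a regularizer $h$ on a Banach space $X$, the following statements are equivalent.*

*(i) $h$ is neutral.*

*(ii) $D_h$ has no overtaking sequence.*

*(iii) $D_h$ is finite-dimensional, and every finite sequence in $X$ belongs to $\Lambda(h)$.*

*If they fail, there is a representation function $\phi$ with $Y=\mathbb R$ such that (1.1) fails exactly for $x^*=0$, while $\phi_{th}$ is stable for every $t>0$.*

**Proof.** [(i) ⟹ (ii)]. Suppose that $(x_n)$ is overtaking for $D_h$, and let
$$K_j:=\operatorname{conv}\Big(\{\nu\}\cup\{(w,r)\mid\|w\|+|r|\le j,\ \ w(x_n)\le-1/j\ \ \forall n\ge j\}\Big).\tag{4.1}$$
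These sets are increasing, weak* compact and convex, and they omit $0$. Take $\phi$ from Proposition 3.1.

Given $e=(u,r)\in E_h$, choose $u'\in D_h$ with $\liminf(u'-u)(x_n)>0$. Then $k:=e-(u',h^*(u'))$ lies in some $K_j$. We have $\varepsilon_jk\in S_\phi$, and $e-\varepsilon_jk\in E_h$ by convexity. Thus $E_h\subset S_\phi+E_h$, so $\phi_h$ is stable although $\phi$ is not. Together with Lemma 2.1, this also proves the final assertion.

[(ii) ⟹ (iii)]. The set $D_h$ is the increasing union of the weak* compact convex sets $\{u\mid\|u\|\le j,\ h^*(u)\le j\}$, which are nonempty for large $j$. By Theorem 3.1 it is finite-dimensional. If $(z_1,\dots,z_m)\notin\Lambda(h)$, every point of $D_h$ is lexicographically exceeded by another. Then
$$x_n:=n^{m-1}z_1+n^{m-2}z_2+\dots+z_m\tag{4.2}$$
is an overtaking sequence, contrary to (ii).

[(iii) ⟹ (i)]. Suppose that $\phi_h$ is stable and $s\in\operatorname{cl}S_\phi\setminus S_\phi$. Let $W:=\operatorname{span}(D_h)\times\mathbb R$ and $T:=(S_\phi-s)\cap W$. By (2.2), $s+E_h\subset S_\phi+E_h$. Since $E_h\subset W$, it follows that
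$$E_h\subset T+E_h.\tag{4.3}$$
As $T+\mathbb R_+\nu\subset T$ and $0\notin T$, the convex hull of $T\cup\{\nu\}$ omits $0$. Apply Lemma 2.2(a) to this hull, and let $\ell_{m+1}$ be the first of the resulting functionals that is nonzero at $\nu$. We may normalize it so that $\ell_{m+1}(\nu)=1$.

Every linear functional on the finite-dimensional space $\operatorname{span}D_h$ is induced by an element of $X$. Hence $(\ell_1,\dots,\ell_{m+1})=\ell_{\mathbf z,x}$ on $W$ for some $\mathbf z$ and $x$. By (iii) and Lemma 2.3, its lexicographic minimizers on $E_h$ form a nonempty compact set. Minimizing the remaining functionals in turn gives a lexicographic minimum of $E_h$. This point is not in $T+E_h$, contradicting (4.3). □

Condition (iii) holds whenever $D_h$ is finite-dimensional and compact. Examples are finite polyhedral functions, and Huber or log-sum-exp functions of finitely many continuous linear functionals. For sublinear $h$ the set $D_h=\partial h(0)$ is weak* compact. So *a continuous sublinear function is neutral if and only if it is a function of finitely many continuous linear functionals.*

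For a continuous linear map $A:X\to Y$ and $B\subset Y'\times\mathbb R$, write $B_A:=\{(A^*v,r)\mid(v,r)\in B\}$, as in [5]. The sufficient condition of [5, Theorem 4.2] involves the polyhedral function only through its domain. The same is true of the closure condition itself.

**Corollary 4.1 (Polyhedral Functions)** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and convex, and let $A:X\to Y$ be continuous and linear. Let $g=p+\delta_P$, where $p$ is a maximum of finitely many continuous affine functions and $P$ is a finite intersection of closed half-spaces that meets $A(\operatorname{dom}f)$. Then the following statements are equivalent.*

*(i) $\operatorname{Epi}f^*+(\operatorname{Epi}g^*)_A$ is weak\* closed.*

*(ii) $\operatorname{Epi}f^*+(\operatorname{Epi}\delta_P^*)_A$ is weak\* closed.*

**Proof.** Let $\phi(x,y):=f(x)+\delta_P(Ax+y)$ and $h:=p\circ A$. The set in (ii) is $S_\phi$, by [5, Lemma 3.1]. Since $p$ is continuous, $\operatorname{Epi}g^*=\operatorname{Epi}\delta_P^*+\operatorname{Epi}p^*$ and $(\operatorname{Epi}p^*)_A=E_h$. So the set in (i) is $S_{\phi_h}$. As $D_h$ is a polytope, $h$ is neutral. □

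The relation between the extreme points of a sum and those of its summands was studied in [10, 17]. Our construction identifies the summands that never hide an extreme point of the other summand.

**Corollary 4.2 (Extreme Points of Sums)** *For a nonempty weak\* compact convex set $Q\subset X'$, the following statements are equivalent.*

*(i) $Q$ is finite-dimensional.*

*(ii) For every weak\* compact convex set $C\subset X'$ and every extreme point $c$ of $C$, there is $q\in Q$ such that $c+q$ is an extreme point of $C+Q$.*

**Proof.** [(i) ⟹ (ii)]. Apply Lemma 2.2(a) in $\operatorname{span}Q$ to the convex set $((C\setminus\{c\})-c)\cap\operatorname{span}Q$. Let $q$ be the lexicographic minimum of $Q$. Then $q$ is extreme in $Q$, and $c+q$ has only one decomposition in $C+Q$. These two facts and the extremality of $c$ show that $c+q$ is extreme.

[(ii) ⟹ (i)]. If $Q$ is infinite-dimensional, take an overtaking sequence $(x_n)$ for it. Apply Lemma 3.1 to the sets $K_j:=\{w\mid\|w\|\le j,\ w(x_n)\le-1/j\ \forall n\ge j\}$, discarding those that are empty. The set $C:=\{\sum\lambda_j\varepsilon_jk_j\mid\lambda_j\in[0,1],\ k_j\in K_j\}$ is weak* compact and convex, and $0$ is an extreme point of it by that lemma. For each $q\in Q$ there are $q'\in Q$ and $j$ with $w:=q-q'\in K_j$. Both points $q\pm\varepsilon_jw$ lie in $C+Q$, so $0+q$ is not extreme. □

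## 5 Stabilizing Regularizers and the Subdifferential Formula

For sublinear functions the sum formula already implies stability [5, Corollary 3.4]. We now find the regularizers that restore this implication for all convex problems. The sufficiency below is a standard attainment argument, and the main content is the necessity.

**Theorem 5.1 (Stabilizing Regularizers)** *For a regularizer $h$ on a Banach space $X$, the following statements are equivalent.*

*(i) $h$ is stabilizing.*

*(ii) $\phi_h$ is stable for every $\phi$ with $Y=\mathbb R$ that satisfies (1.2).*

*(iii) $X$ is reflexive and $D_h$ is norm open.*

**Proof.** [(i) ⟹ (ii)] is immediate.

[(iii) ⟹ (i)]. Let $\phi$ satisfy (1.2). The set $\operatorname{dom}(F+h)^*=\operatorname{dom}F^*+D_h$ is open, so $(F+h)^*$ is subdifferentiable at each of its points $u$. By reflexivity, $u\in\partial(F+h)(x)$ for some $x\in X$. Write $u=u_1+u_2$ with $u_1\in\partial F(x)$ and $u_2\in\partial h(x)$. By (2.1),
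$$(u,(F+h)^*(u))=(u_1,F^*(u_1))+(u_2,h^*(u_2))\in S_\phi+E_h.$$
Hence $\phi_h$ is stable.

[(ii) ⟹ (iii)]. Suppose that (iii) fails. It suffices to find sets $K_j$ as in Proposition 3.1 and a point $u_0\in D_h$ such that:

(α) no $x\in X$ satisfies $w(x)\le r$ for all $(w,r)\in\bigcup_jK_j$;

(β) the associated $\phi$ satisfies $h^*(u_0-w)>h^*(u_0)-r$ for all $(w,r)\in S_\phi$.

Indeed, by (2.1) and Proposition 3.1(a), formula (1.2) can fail only if $0\in\partial F(x)$ for some $x$. In that case $F(x)=0$, so $w(x)\le r$ on $S_\phi\supset\varepsilon_jK_j$, contrary to (α). On the other hand, (β) says that $(u_0,h^*(u_0))\notin S_\phi+E_h$. So $\phi_h$ is not stable.

*Case 1: $D_h$ is not open.* The domain of a proper lower semi-continuous convex function on a Banach space has the same algebraic and topological interior. So there are $u_0\in D_h$ and $w_0\ne0$ with $u_0-tw_0\notin D_h$ for all $t>0$. Let $K_j:=\operatorname{conv}\{\nu,(w_0,j),(w_0,-j)\}$. Then (α) is clear. By Proposition 3.1(b), every point of $S_\phi$ has the form $(tw_0,r)$ with either $t>0$, or $t=0$ and $r>0$. This gives (β).

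*Case 2: $D_h$ is open and $X$ is not reflexive.* We first show that $h-u_0$ has no minimizer for some $u_0\in D_h$. This is a variant of the coercive James theorem of [14].

Suppose otherwise, and subtract a linear functional from $h$ so that $0\in D_h$. The function $h^*$ is norm continuous on $D_h$. For $\rho>h^*(0)$, the set $L:=\{h^*\le\rho\}$ is therefore a norm neighbourhood of $0$. It is bounded because $h$ is continuous. Its polar $B:=\{x\mid u(x)\le1\ \forall u\in L\}$ is a bounded closed convex neighbourhood of $0$ in $X$.

Each nonzero functional has a positive multiple $u$ on the norm boundary of $L$, where $h^*(u)=\rho$. If $x$ minimizes $h-u$, then $h^*(u')\ge\rho+(u'-u)(x)$ for all $u'$. Hence $u(x)=\max_{u'\in L}u'(x)>0$, and $u$ attains its supremum on $B$ at $x/u(x)$. James's theorem [11] says that a bounded closed convex set on which every continuous functional attains its supremum is weakly compact. So $X$ is reflexive, a contradiction.

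Take such a point $u_0$, and let $(x_n)$ be a minimizing sequence for $h-u_0$. It is bounded, because $h^*$ is bounded near $u_0$. Thus $p(w):=\limsup_nw(x_n)$ is a continuous sublinear function on $X'$. Let
$$K_j:=\{(w,r)\mid\|w\|+|r|\le j,\ \ r\ge w(x_n)+1/j\ \ \forall n\ge j\}.$$
These sets satisfy the hypotheses of Proposition 3.1, and their union is $\{(w,r)\mid r>p(w)\}$.

If $x$ violated (α), then $w(x)\le p(w)$ for all $w$. By separation, $x$ would lie in the closed convex hull of every tail of $(x_n)$. It would then minimize $h-u_0$, which is impossible.

Finally, Proposition 3.1(b) and the continuity and sublinearity of $p$ give $r>p(w)$ on $S_\phi$. Therefore
$$h^*(u_0-w)\ge\limsup_n\,[u_0(x_n)-h(x_n)-w(x_n)]\ge h^*(u_0)-p(w)>h^*(u_0)-r,$$
which is (β). □

**Corollary 5.1 (Tikhonov Regularization)** *The regularizer $\|\cdot\|^2$ is stabilizing if and only if $X$ is reflexive. If $X$ is reflexive and $h$ is a Gâteaux differentiable regularizer with $D_h$ norm open, then $\phi$ satisfies (1.2) if and only if $\phi_h$ is stable.*

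**Proof.** By Theorem 5.1, it remains only to derive (1.2) from stability of $\phi_h$. Let $u\in\partial F(x)$, and put $s:=(u,F^*(u))$ and $e:=(\nabla h(x),h^*(\nabla h(x)))$. The functional $(w,r)\mapsto r-w(x)$ attains its minimum on $\operatorname{cl}S_\phi$ at $s$. On $E_h$ it attains its minimum only at $e$. By (2.2), $s+e=s'+e'$ with $s'\in S_\phi$ and $e'\in E_h$. This forces $e'=e$, and so $s=s'\in S_\phi$. □

**Remark 5.1** The counterexamples in Theorems 4.1 and 5.1 can be put in Fenchel–Rockafellar form. Take $f=0$, $g=\phi$ on $X\times\mathbb R$, and $Ax=(x,0)$. Then $\operatorname{Epi}f^*+(\operatorname{Epi}g^*)_A=S_\phi$. So the two classes of regularizers do not change if only problems of that form are admitted.

## 6 Comparison of Regularizers in Finite Dimensions

When $X$ is finite-dimensional, the set $\Lambda(h)$ also governs all the cases between the two extremes.

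**Theorem 6.1 (Comparison Theorem)** *Let $h_1,h_2$ be regularizers on a finite-dimensional space $X$. Then the following statements are equivalent.*

*(i) For every Banach space $Y$ and every representation function $\phi$, stability of $\phi_{h_1}$ implies stability of $\phi_{h_2}$.*

*(ii) $\Lambda(h_2)\subset\Lambda(h_1)$.*

*In particular, whether $\phi_h$ is stable depends on $h$ only through $\operatorname{dom}h^*$.*

**Proof.** [(i) ⟹ (ii)]. Suppose that $\mathbf z=(z_1,\dots,z_m)\in\Lambda(h_2)\setminus\Lambda(h_1)$. The sequence (4.2) is overtaking for $D_{h_1}$. So the function $\phi$ built from (4.1) has $\phi_{h_1}$ stable.

Each point $(w,r)$ of $K_j$ has the following property: either $(w(z_1),\dots,w(z_m))$ is lexicographically negative, or $w=0$ and $r>0$. This property passes to the sums in Proposition 3.1(b), and hence holds on $S_\phi$. If $u_0$ is a lexicographic maximizer for $\mathbf z$ on $D_{h_2}$, it follows that $(u_0,h_2^*(u_0))\notin S_\phi+E_{h_2}$. Thus $\phi_{h_2}$ is not stable.

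[(ii) ⟹ (i)]. Let $\phi_{h_1}$ be stable. Put $H:=(F+h_2)^*$ and fix $u\in\operatorname{dom}H$. We must show that $a:=(u,H(u))$ belongs to $S_\phi+E_{h_2}$.

If $u$ is not in the relative interior of $\operatorname{dom}H$, choose $z_1$ that is nonconstant on $\operatorname{dom}H$ and attains its maximum there at $u$. Replace $\operatorname{dom}H$ by the set of maximizers, which has smaller dimension, and repeat. After $m\ge0$ steps, $u$ lies in the relative interior of the remaining set $\Delta$. Then $H+\delta_\Delta$ has a subgradient $x$ at $u$. With $\mathbf z=(z_1,\dots,z_m)$, the point $a$ is a lexicographic minimizer of $\ell_{\mathbf z,x}$ on $\operatorname{Epi}H=\operatorname{cl}S_\phi+E_{h_2}$.

Write $a=s+e$ with $s\in\operatorname{cl}S_\phi$ and $e\in E_{h_2}$. Both $s$ and $e$ minimize $\ell_{\mathbf z,x}$ lexicographically on their respective sets. In particular, $\mathbf z\in\Lambda(h_2)\subset\Lambda(h_1)$. By Lemma 2.3, the lexicographic minimizers of $\ell_{\mathbf z,x}$ on $E_{h_1}$ form a nonempty compact set $Q$.

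For $q\in Q$, equation (2.2) for $h_1$ gives $s+q=s'+q'$ with $s'\in S_\phi$ and $q'\in E_{h_1}$. The minimality of $s$ and $q$ forces $q'\in Q$. Thus $s+Q\subset S_\phi+Q$, and Lemma 2.2(b) yields $s\in S_\phi$. Hence $a\in S_\phi+E_{h_2}$. □
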